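# Sharp Privacy–Utility Thresholds for Graph Convolutional Networks under Subsampling Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The labels of a graph convolutional network (GCN) can be released exactly under $(\epsilon,\delta)$-edge differential privacy if they are stable under edge subsampling at a rate $p_s<\epsilon/(32\ln(1/\delta))$. We determine how far any mechanism can raise this ceiling, with the sharp constant, for every inverse-polynomial $\delta$. The threshold is given by a boundary-crossing probability of a Poisson process. Below it, every stable labeling can be released exactly. Above it, a GCN with at most five layers defeats all mechanisms. At constant confidence, the worst-case misclassification rate jumps at the threshold from zero to that of random guessing. We also find the threshold for one-layer GCNs, which can be strictly larger.

## 1. Introduction

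A GCN computes node labels from the edges of a graph, so publishing the labels can expose those edges. Edge differential privacy (DP) limits this exposure. It still permits the exact labels to be published on graphs where they depend only weakly on individual edges.

*Subsampling stability* is one way to express such weak dependence: the output should be reproduced with probability $3/4$ when each edge is kept with probability $p_s$. Smith and Thakurta [1] showed that a stable output can be released with probability $1-3\delta$ at rate $p_s=\epsilon/(32\ln(1/\delta))$; see also [2, Theorem 7.3]. Their method has been used for private prediction [3] and spectral clustering [4]. Zhang, Ma, Zhang and Wang [5] applied it to one-layer GCNs, and this rate is the upper end of their feasible range.

These works do not say where the true ceiling lies. Exactly optimal mechanisms are known for binary outputs [6] and for partition selection [7]. In our problem, however, one edge can bring many different outputs closer, and all of them must share the allowance $\delta$. Purification [8] replaces $\ln(1/\delta)$ by the logarithm of the number of outputs, which is of order $n$ for $n$ node labels. Recent work on black-box statistics [9] bounds the number of function evaluations, and [10] characterizes private PAC learning at inverse-polynomial $\delta$ up to constant factors. We know of no earlier sharp threshold for subsampling stability.

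We prove three results.

1. **A lower bound for all mechanisms.** We identify a critical rate and construct a GCN whose stable labels cannot be released above it. The proof applies packing [11] in stages, pooling probability each time it is about to fall below $\delta$.
2. **A matching mechanism.** Below the critical rate, exact release is possible for every labeling rule. The lower bound therefore cannot be improved.
3. **The threshold for one layer.** We solve the same problem for the architecture of [5]. At their success probability $1-3\delta$, the optimal replacement for the constant $32$ is $2/\ln 3\approx1.82$.

## 2. Preliminaries and problem setup

### 2.1 Graph convolutional networks

Graphs have node set $[n]$ and are identified with their edge sets. Let $\mathbf A$ be the adjacency matrix and $\mathbf L=\mathbf D-\mathbf A$ the Laplacian. The one-layer GCN of [5] computes
$$\sigma\big((h_0\mathbf I+h_1\mathbf L)\mathbf x\big),$$
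where $\sigma$ acts entrywise and $\|\mathbf x\|_2=1$. A multilayer GCN composes maps $\mathbf X\mapsto\sigma(\mathbf X\mathbf H_0+\mathbf L\mathbf X\mathbf H_1)$. The columns of $\mathbf X$ are its *channels*, and the last layer has one channel. A node is labeled $+1$ if its output exceeds a threshold $\tau$, and $-1$ otherwise. Weights and input features are public.

More generally, a *labeling rule* is any map $\mathbf y$ from graphs to $\{\pm1\}^n$.

### 2.2 Differential privacy

Put $\operatorname{dist}(G,G')=|G\triangle G'|$. Graphs at distance one are *neighbors*.

**Definition 1 (Edge DP).** A mechanism $M$ is $(\epsilon,\delta)$-edge DP if $\Pr[M(G)\in\Phi]\le e^\epsilon\Pr[M(G')\in\Phi]+\delta$ for all neighbors $G,G'$ and all sets $\Phi$.

Iterating the definition shows that, if $\operatorname{dist}(G,G')\le k$, then
$$\Pr[M(G)\in\Phi]\le e^{\epsilon k}\big(\Pr[M(G')\in\Phi]+\delta'\big),\qquad \delta':=\frac{\delta}{e^\epsilon-1}.\tag{1}$$

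### 2.3 Node classification under subsampling

A mechanism returns a labeling or the symbol $\perp$. The misclassification rate is $R(\mathbf z,\mathbf z')=\mathrm{Ham}(\mathbf z,\mathbf z')/n$, with $R(\mathbf z,\perp)=1$. The subsample $\widehat G$ keeps each edge of $G$ independently with probability $p_s$. We couple subsamples of different graphs by intersecting them with the same random set of *retained* pairs.

**Definition 2 (Stability and validity).** A graph $G$ is *stable* if $\Pr[\mathbf y(\widehat G)=\mathbf y(G)]\ge1-\eta$. Let $\mathcal S_{\mathbf z}$ be the set of stable graphs with $\mathbf y(G)=\mathbf z$. A mechanism is *valid* for $\mathbf y$ if it is $(\epsilon,\delta)$-edge DP on all graphs and returns $\mathbf y(G)$ with probability at least $1-\beta$ on every stable $G$.

The setting of [1, 5] is $\eta=1/4$ and $\beta=3\delta$. We fix $\epsilon,\rho,a>0$, $b\in[0,a]$ and $\eta\in(0,1/2)$, and let $n\to\infty$ with
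$$p_s=\frac{\rho\,\epsilon}{\ln n},\qquad \delta=n^{-a+o(1)},\qquad \beta=n^{-b+o(1)}\le\tfrac12 .$$
The case $b=0$ includes constant $\beta$ and slowly vanishing $\beta$. We write $\lambda=-\ln(1-p_s)=(1+o(1))p_s$.

## 3. The admissible-walk mechanism

The mechanism makes the odds of an output decay exponentially with the distance to the graphs on which that output is required. This idea underlies the exponential and inverse sensitivity mechanisms [12, 13] and the binary mechanisms of [6]. The new ingredient is a rule that decides where a probability may be dropped to zero.

Fix small constants $\gamma,\kappa\in(0,1)$ and put $\epsilon_0=\epsilon/(1+\gamma)$. Let
$$B_j(H)=\{\mathbf y(H'):\operatorname{dist}(H,H')\le j\}.$$
For $\mathbf z$ in the range of $\mathbf y$, define its *level* at $G$ by
$$\ell_{\mathbf z}(G)=\min\big\{j\ge0:\Pr[\mathbf z\in B_j(\widehat G)]\ge\kappa2^{-j}\big\}.$$
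Since $|B_j(H)|\le(\binom n2+1)^j\le(n^2/2)^j$, summing these probabilities over $\mathbf z$ gives
$$\#\{\mathbf z:\ell_{\mathbf z}(G)=j\}\le n^{2j}/\kappa.\tag{2}$$

A walk $G_0,\dots,G_k$ through neighboring graphs is *admissible for $\mathbf z$* if $G_0\in\mathcal S_{\mathbf z}$ and
$$\epsilon_0t\le(1+\gamma)\big(a+b+2\ell_{\mathbf z}(G_t)\big)\ln n\qquad(0\le t\le k).\tag{3}$$

**Algorithm 1** (input $G$).

1. For each $\mathbf z$, let $d_{\mathbf z}(G)$ be the least length of an admissible walk for $\mathbf z$ that ends at $G$, or $\infty$ if there is none.
2. Return each $\mathbf z$ with probability
$$\pi_{\mathbf z}(G)=\frac1{1+\beta e^{\epsilon_0d_{\mathbf z}(G)}}.\tag{4}$$
3. Return $\perp$ with the remaining probability $\pi_\perp(G)$.

Section 6 shows that $\pi_\perp(G)>0$ below the threshold.

## 4. Theoretical results

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process. For integers $1\le j\le T$, put
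$$s_{j,T}=\min\{a+b+2(j-1),\ 2b+2T\},\qquad P_T(\rho)=\Pr\big[\Gamma_j\le\rho\,s_{j,T}\text{ for all }j\le T\big].$$
The function $P_T$ increases continuously and strictly from $0$ to $1$. Define $\rho_T$ by $P_T(\rho_T)=1-\eta$, and set
$$\rho_0=\frac1{2b}\ln\frac{1-\eta}{\eta}\quad(\rho_0=\infty\text{ if }b=0),\qquad\qquad \rho^*=\inf_{T\ge0}\rho_T .$$

**Theorem 3 (Lower bound).** Let $\rho>\rho^*$. For all large $n$, there is a ReLU GCN with at most five layers and polynomially many channels that has no valid mechanism.

If $b=0$, then for each fixed $\xi\in(0,1/2)$ the GCN can be chosen so that every $(\epsilon,\delta)$-edge DP mechanism $M$ has a stable input $G$ with
$$\Pr\big[R(\mathbf y(G),M(G))\le\tfrac12-\xi\big]<\xi .$$

**Theorem 4 (Matching upper bound).** Let $\rho<\rho^*$. There are $\gamma,\kappa$ such that, for all large $n$, Algorithm 1 is valid for every labeling rule.

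**Theorem 5 (One-layer GCNs).** Put
$$\rho^{\rm one}=\min\Big\{\rho_0,\ \frac{\ln(1/\eta)}{\min\{a+b,\,1+2b\}}\Big\}.$$
If $\rho<\rho^{\rm one}$, then for all large $n$ every one-layer GCN has a valid mechanism. If $\rho>\rho^{\rm one}$, then for all large $n$ some one-layer ReLU GCN has none.

When $a\le b+2$, we have $s_{1,T}=a+b$ for every $T$. Hence $P_T\le P_1$, and
$$\rho^*=\min\Big\{\rho_0,\ \frac{\ln(1/\eta)}{a+b}\Big\}\qquad(a\le b+2).\tag{5}$$

**Corollary 6 (Explicit trade-offs).** Let $\eta=1/4$.

(i) If $\beta=3\delta$, both thresholds are at $p_s\sim\dfrac{\ln3}{2}\cdot\dfrac{\epsilon}{\ln(1/\delta)}$.

(ii) If $b=0$, then $\rho^{\rm one}=\ln4/\min\{a,1\}$, and $\rho^*=(\ln 4)/a$ for $a\le2$. For $a\ge1$ and an absolute constant $c>0$,
$$\frac12+\frac ca\ \le\ \rho^*\ \le\ \frac{\ln4}{a\,(1-4^{-2/a})}=\frac12+\frac{\ln2}{a}+O(a^{-2}).$$

*Remark 1.* The formula for $\rho^*$ has the following reading. Deleting an edge can reduce an output's probability by a factor $e^\epsilon$. An edge that survives subsampling can distinguish about $n^2$ outputs, whose probabilities may later be added together. Privacy is contradicted when the pooled probability stays above $\delta$ throughout the deletions and finishes above $\beta$. These two requirements give the two terms of $s_{j,T}$, and the surviving edges form the Poisson process.

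*Remark 2.* We take stability itself as the hypothesis. In [5] it is deduced from a margin condition that implies
$$(1-p_s)\|\mathbf L\|_2<\frac{\gamma_{\min}}{\sqrt n\,C_\sigma|h_1|},$$
where $\gamma_{\min}$ is the minimum margin and $C_\sigma$ is the Lipschitz constant of $\sigma$. For $p_s\le1-n^{-1/2}$, deleting all edges then moves each output by at most $C_\sigma|h_1|\|\mathbf L\|_2<\gamma_{\min}$. Such graphs have the labels of the empty graph, which can be released without reading the input. The ceiling on $p_s$ therefore matters only for stable graphs outside that margin condition.

## 5. Proof of Theorem 3

### 5.1 Packing in stages

**Lemma 7 (Staged packing).** Fix $T\ge1$, $h>0$ and $b<r_1\le\dots\le r_T$ such that
$$r_j<\min\{a+b+h(j-1),\ 2b+hT\}\qquad(1\le j\le T).$$
Put $t_0=0$ and $t_j=\lceil r_j\ln n/\epsilon\rceil$. Let $Q$ be a set of size $n^{h+o(1)}$. For each $c\in Q^T$, suppose we have graphs $G_0(c),\dots,G_T(c)$ and a set of outputs $\Phi_c$ such that:

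- $G_j(c)$ depends only on $(c_{j+1},\dots,c_T)$, so that $G_T$ is a single graph;
- $\operatorname{dist}(G_{j-1}(c),G_j(c))\le t_j-t_{j-1}$;
- each output belongs to at most $C=O(1)$ of the sets $\Phi_c$.

Let $M$ be $(\epsilon,\delta)$-edge DP with $\Pr[M(G_0(c))\in\Phi_c]\ge1-\beta$ for all $c$. If $b=0$, any fixed positive constant may replace $1-\beta$. Then
$$\Pr\Big[M(G_T)\in\bigcup_c\Phi_c\Big]\ge n^{-b+\Omega(1)}.$$

*Proof.* Let $\Phi^j_c$ be the union of the sets $\Phi_{c'}$ over all $c'$ that agree with $c$ in the coordinates after $j$. We prove by induction that, uniformly in $c$,
$$\Pr[M(G_j(c))\in\Phi_c^{j-1}]\ge n^{b+h(j-1)-r_j-o(1)}.\tag{6}$$
By hypothesis, $b+h(j-1)-r_j>-a$. So $\delta'$ is negligible compared with the right side of (6).

For $j=1$, put $t_*=0$ if $b=0$, and $t_*=\lfloor\epsilon^{-1}\ln\frac1{2(\beta+\delta')}\rfloor$ otherwise. Since $b\le a$, we have $\epsilon t_*=(b+o(1))\ln n$, and so $t_*\le t_1$. Follow a shortest path from $G_0(c)$ to $G_1(c)$ for $t_*$ steps, stopping early if it ends.

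At the graph reached, $\Phi_c$ has probability $\Omega(1)$. For $b=0$ this is the hypothesis. For $b>0$, (1) bounds the probability of the complement by $1/2$. Applying (1) to the rest of the path gives probability at least $\Omega(e^{-\epsilon(t_1-t_*)})-\delta'$ at $G_1(c)$. This is (6) for $j=1$.

Now assume (6) for $j$, and vary $c_j$. The graph $G_j(c)$ does not change, and the resulting $|Q|$ sets $\Phi^{j-1}_c$ cover each output at most $C$ times. Hence
$$\Pr[M(G_j(c))\in\Phi_c^{j}]\ge n^{b+hj-r_j-o(1)}.\tag{7}$$
For $j<T$, moving to $G_{j+1}(c)$ multiplies this bound by $n^{-(r_{j+1}-r_j)-o(1)}$ and subtracts $\delta'$. This gives (6) for $j+1$. For $j=T$, (7) proves the lemma because $r_T<2b+hT$. ∎

### 5.2 The case $\rho>\rho_0$

**Lemma 8 (Two stars).** If $\rho>\rho_0$, then for large $n$ some one-layer ReLU GCN has no valid mechanism.

*Proof.* Take $h_0=2$, $h_1=-1$ and $\tau=1/4$. Node $i$ is then positive exactly when
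$$2x_i+\sum_jA_{ij}(x_j-x_i)>\tfrac14.\tag{8}$$
We may ignore the normalization of $\mathbf x$, since dividing both $\mathbf x$ and $\tau$ by $\|\mathbf x\|_2$ preserves all labels. Put
$$k_0=\Big\lfloor\frac1\lambda\ln\frac1{1-\eta}\Big\rfloor,\qquad k_1=\Big\lceil\frac1\lambda\ln\frac1\eta\Big\rceil+1,\qquad m=\lfloor n/2\rfloor .$$
Let $G'$ be a star whose center has feature $0$. It has $k_1$ positive leaves of feature $1$ and $m$ negative leaves of feature $-k_0/m$. All other nodes are isolated and have feature $0$. Obtain $G$ by deleting all but $k_0$ of the edges to positive leaves. On subgraphs of $G'$, only the center's label can vary. It is $-1$ in $G$ and $+1$ in $G'$.

The graph $G$ is stable, because no positive edge survives with probability $e^{-\lambda k_0}\ge1-\eta$.

In $\widehat{G'}$, some positive edge survives with probability at least $1-\eta+\eta p_s$. The magnitude of the negative contribution has mean $p_sk_0<\ln2$ and variance at most $k_0^2/m$. By Chebyshev's inequality, it exceeds $0.7$ with probability $O(\ln^2n/n)=o(p_s)$. Thus $G'$ is also stable.

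Since $\rho>\rho_0$, the distance $k=k_1-k_0$ satisfies $\epsilon\lceil k/2\rceil\le(b-\Omega(1))\ln n$. Consider a graph midway between $G$ and $G'$. By (1), a valid mechanism would return each of $\mathbf y(G)$ and $\mathbf y(G')$ there with probability at least $1-e^{\epsilon\lceil k/2\rceil}(\beta+\delta')=1-o(1)$. This is impossible. ∎

### 5.3 The case $\rho>\rho_T$ for some $T\ge1$

Choose $\gamma>0$ such that $(1-\gamma)\rho>\rho_T$ and $(1-\gamma)s_{1,T}>b$. We will apply Lemma 7 with $h=2$ and $r_j=(1-\gamma)s_{j,T}$.

**The graphs.** We store a secret $c$ in the edges, using a linear scheme with the access structure of hierarchical threshold secret sharing [14]. Take a prime $q=\Theta(n^2/\ln n)$ with $qt_T\le\binom{\lfloor n/2\rfloor}2$, and let $Q=\mathbb F_q$. Call a tuple $i_1<\dots<i_T$ in $[t_T]$ *timely* if $i_j\le t_j$ for all $j$.

We claim there are vectors $g_1,\dots,g_{t_T}\in\mathbb F_q^T$ such that:

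- $g_{i,l}=0$ whenever $i>t_l$;
- every timely tuple indexes a basis of $\mathbb F_q^T$.

Treat the unconstrained entries as variables. The determinant for a timely tuple is a nonzero polynomial, because all its diagonal entries are variables. The product of these determinants has degree at most $Tt_T^T<q$. It is therefore nonzero at some point, which proves the claim.

Designate $\lceil n/2\rceil$ nodes as hubs, and let $H$ consist of all edges that meet a hub. Fix an injection $e$ from $[t_T]\times\mathbb F_q$ into the pairs of non-hubs. Define
$$G_j(c)=H\cup\{e(i,\langle g_i,c\rangle):t_j<i\le t_T\}.$$
These graphs satisfy the first two conditions of Lemma 7, and $G_T=H$.

A *witness of $c$* is a set $\{e(i_j,\langle g_{i_j},c\rangle):j\le T\}$ indexed by a timely tuple. A witness determines $c$. Hence $G_0(c)$ contains no witness of any other secret.

Finally, choose labelings $\mathbf z_c\in\{\pm1\}^n\setminus\{-\mathbf 1\}$ with $\langle\mathbf z_c,\mathbf z_{c'}\rangle\le2\xi^2n$ for all $c\ne c'$. For the first assertion of the theorem, take $\xi=1/4$. There are only polynomially many secrets, so random labelings work by Hoeffding's inequality.

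**The network.** The input channels are the standard basis vectors $\mathbf e_1,\dots,\mathbf e_n$, and each hidden layer copies them forward. Every fixed vector is therefore available as a combination of channels. With $\sigma=\mathrm{ReLU}$, the five layers compute
$$\begin{aligned}
\mathbf u_f&=\sigma(-\mathbf L\mathbf e_i+\mathbf e_j-\mathbf 1)&&\text{for each pair }f=\{i,j\},\ i<j,\\
\mathbf v_f&=\sigma\big((n\mathbf I-\mathbf L)\mathbf u_f\big),\\
\mathbf w_f&=\sigma\big(\mathbf 1-(n\mathbf I-\mathbf L)\mathbf v_f\big),\\
\mathbf o_S&=\sigma\Big(\mathbf z_c-\sum_{f\in S}\mathbf w_f\Big)&&\text{for each witness }S\text{ of each }c,\\
\mathbf o&=\sigma\Big(\sum_S\mathbf o_S\Big).
\end{aligned}$$
The labels are obtained by thresholding $\mathbf o$ at $1/2$. There are $n^{O(T)}$ channels.

Checking coordinates gives $\mathbf u_f=A_{ij}\mathbf e_j$. The matrix $n\mathbf I-\mathbf L$ dominates $\mathbf I+\mathbf A$ entrywise. On a graph of diameter at most two, all entries of its square are therefore at least one, and so $\mathbf w_f=(1-A_{ij})\mathbf 1$. On such a graph, $\mathbf o_S=\sigma(\mathbf z_c)$ if all of $S$ is present, and $\mathbf o_S=\mathbf 0$ otherwise.

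Consequently, a subgraph of $G_0(c)$ of diameter at most two is labeled $\mathbf z_c$ if it contains a witness, and $-\mathbf 1$ if it does not.

**Stability.** The subsample $\widehat H$ has diameter at most two except with probability at most $n^2(1-p_s^2)^{n/2-2}=o(1)$. So $H$ is stable, with labeling $-\mathbf 1$.

A subsample of $G_0(c)$ contains a witness exactly when, for every $j$, it keeps at least $j$ of the positions $1,\dots,t_j$. The numbers kept in the blocks $(t_{j-1},t_j]$ are independent binomials, and $p_st_j\to\rho r_j$. By the Poisson limit theorem, the probability of containing a witness tends to
$$P_T((1-\gamma)\rho)>1-\eta.$$
So for large $n$, every $G_0(c)$ contains a witness and is stable, with labeling $\mathbf z_c$.

**The contradiction.** Suppose $M$ is valid. Lemma 7 with $\Phi_c=\{\mathbf z_c\}$ gives $\Pr[M(H)\ne-\mathbf 1]\ge n^{-b+\Omega(1)}>\beta$. This contradicts the stability of $H$ and, together with Lemma 8, proves the first assertion.

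Now let $b=0$. Then $\rho_0=\infty$, so the present case applies. Take $\Phi_c=\{\mathbf z:R(\mathbf z_c,\mathbf z)\le\frac12-\xi\}$. We bound the overlap by the usual Johnson argument. If $\mathbf z$ lies in $m$ of these sets, Cauchy–Schwarz applied to $\mathbf z$ and the sum of their centers gives
$$(2\xi nm)^2\le n\,(mn+2\xi^2m^2n).$$
Hence $m\le1/(2\xi^2)$. If $\Pr[M(G_0(c))\in\Phi_c]\ge\xi$ held for every $c$, Lemma 7 would produce a probability $n^{\Omega(1)}>1$. This proves Theorem 3. ∎

## 6. Proof of Theorem 4

All asymptotic estimates in Sections 6 and 7 are uniform over graphs and labeling rules.

**Lemma 9 (Uniform gap).** If $0<r<\rho^*$, then $\sup_{T\ge1}P_T(r)<1-\eta$.

*Proof.* Take $r<r'<\rho^*$, and condition on the differences $\Gamma_j-\Gamma_1$, which are independent of $\Gamma_1$. The event defining $P_T(r)$ becomes $\Gamma_1\le Z$ for some $Z\le r(a+b)$. Replacing $r$ by $r'$ increases $Z$ by at least $\Delta=(r'-r)s_{1,1}$.

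Whenever $Z\ge0$, this increases the conditional probability by at least $c=e^{-r(a+b)}(1-e^{-\Delta})$. Since $\Pr[Z\ge0]\ge P_T(r)$, we obtain $(1+c)P_T(r)\le P_T(r')\le1-\eta$. ∎

**Lemma 10 (Criterion for validity).** Let $(1+\gamma)\rho<\rho_0$. Let the functions $d_{\mathbf z}\ge\operatorname{dist}(\cdot,\mathcal S_{\mathbf z})$ vanish on $\mathcal S_{\mathbf z}$, and define $\pi_{\mathbf z}$ by (4). Assume that:

(a) for all neighbors $G,G'$, the sum of $\pi_{\mathbf z}(G)$ over those $\mathbf z$ with $d_{\mathbf z}(G')>d_{\mathbf z}(G)+1$ is at most $\delta$;

(b) each $G$ has a set $\Lambda(G)$ of $O(1)$ labelings such that $\sum_{\mathbf z\notin\Lambda(G)}e^{-\epsilon_0d_{\mathbf z}(G)}=o(\beta^2)$.

Then, for large $n$, steps 2 and 3 of Algorithm 1 define a valid mechanism.

*Proof.* We first show that different stable sets are far apart. Let $F\in\mathcal S_{\mathbf z}$ and $F'\in\mathcal S_{\mathbf z'}$ with $\mathbf z\neq\mathbf z'$. Put $H=F\cap F'$, $i=|F\setminus H|$ and $j=|F'\setminus H|$. Considering the event that no edge outside $H$ survives gives
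$$\eta\ge e^{-\lambda i}\Pr[\mathbf y(\widehat H)\ne\mathbf z],\qquad \eta\ge e^{-\lambda j}\Pr[\mathbf y(\widehat H)\ne\mathbf z'].$$
The two probabilities sum to at least one. Hence $1/\eta\le e^{\lambda i}+e^{\lambda j}\le1+e^{\lambda(i+j)}$, and so $\operatorname{dist}(F,F')\ge\lambda^{-1}\ln\frac{1-\eta}\eta$.

Fix $G$ and write $\omega_{\mathbf z}=e^{-\epsilon_0d_{\mathbf z}(G)}/\beta$, so that $\pi_{\mathbf z}=\omega_{\mathbf z}/(1+\omega_{\mathbf z})$. The triangle inequality and $(1+\gamma)\rho<\rho_0$ give, for $\mathbf z\ne\mathbf z'$,
$$\omega_{\mathbf z}\omega_{\mathbf z'}\le\zeta:=\beta^{-2}\exp\Big(-\frac{\epsilon_0}{\lambda}\ln\frac{1-\eta}\eta\Big)=o(1).$$
Let $\mathbf z^*$ attain $m(G)=\max_{\mathbf z}\pi_{\mathbf z}(G)$. Every other labeling satisfies
$$\frac{\pi_{\mathbf z}(G)}{1-m(G)}\le\omega_{\mathbf z}(1+\omega_{\mathbf z^*})\le\sqrt\zeta+\zeta .$$
We use this bound inside $\Lambda(G)$. By (b), the labelings outside $\Lambda(G)$ have total probability $o(\beta)$, while $1-m(G)\ge\beta/2$. Therefore
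$$\pi_\perp(G)=(1-o(1))\,(1-m(G))>0.\tag{9}$$
The mechanism is thus well defined. On $\mathcal S_{\mathbf z}$ it returns $\mathbf z$ with probability $1/(1+\beta)\ge1-\beta$.

For privacy, let $G,G'$ be neighbors. If $d_{\mathbf z}(G')\le d_{\mathbf z}(G)+1$, then (4) gives
$$\pi_{\mathbf z}(G)\le e^{\epsilon_0}\pi_{\mathbf z}(G'),\qquad 1-\pi_{\mathbf z}(G')\le e^{\epsilon_0}(1-\pi_{\mathbf z}(G)).\tag{10}$$
By (a), the remaining labelings have total probability at most $\delta$ at $G$.

It remains to handle $\perp$. Either (10) applies to $\mathbf z^*$, or $m(G)\le\delta=o(1)$. In both cases $1-m(G')\le e^{\epsilon_0}(1-m(G))$ for large $n$. Since $\epsilon_0<\epsilon$, (9) yields $\pi_\perp(G')\le e^\epsilon\pi_\perp(G)$. The same holds with $G$ and $G'$ exchanged, so the mechanism is $(\epsilon,\delta)$-edge DP. ∎

Now let $\rho<\rho^*$. Choose $\gamma$ so that $r=(1+\gamma)^3\rho<\rho^*$. By Lemma 9, we can then choose $\kappa$ so that
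$$\sup_TP_T(r)<1-\eta-2\kappa.\tag{11}$$

**Lemma 11 (Admissible walks are long).** For large $n$, if $\ell_{\mathbf z}(G)=T\ge1$, then the walk length in Algorithm 1 satisfies
$$\epsilon_0d_{\mathbf z}(G)>(1+\gamma)(2b+2T)\ln n.$$

*Proof.* Suppose an admissible walk $G_0,\dots,G_k=G$ has $\epsilon_0k\le(1+\gamma)(2b+2T)\ln n$. For $1\le j\le T$, put
$$t_j=\min\Big\{k,\ \Big\lfloor\frac{(1+\gamma)(a+b+2(j-1))\ln n}{\epsilon_0}\Big\rfloor+1\Big\}.$$
Then $\ell_{\mathbf z}(G_{t_j})\ge j$. This follows from $\ell_{\mathbf z}(G)=T$ when $t_j=k$, and from (3) otherwise. Also, since $s_{j,T}\ge s_{1,1}>0$, for large $n$ and uniformly in $j,T$,
$$\lambda t_j\le(1+\gamma)^2\,\frac{\lambda\ln n}{\epsilon}\,s_{j,T}+\lambda\le r\,s_{j,T}.\tag{12}$$

Couple the subsamples along the walk. Stability of $G_0$, the definition of levels and a union bound show that, with probability at least $1-\eta-2\kappa$,
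$$\mathbf y(\widehat G_0)=\mathbf z\qquad\text{and}\qquad\mathbf z\notin B_{j-1}(\widehat G_{t_j})\quad\text{for all }j\le T.$$
On this event, $\operatorname{dist}(\widehat G_0,\widehat G_{t_j})\ge j$ for all $j\le T$.

List the distinct pairs changed by the walk, in order of their first change. The set $G_0\triangle G_t$ lies among the first $t$ entries. So on the event above, at least $j$ of the first $t_j$ entries are retained, for every $j\le T$.

The retention indicators can be generated from a unit-rate Poisson process, by retaining entry $i$ exactly when an arrival falls in $((i-1)\lambda,i\lambda]$. The event then implies $\Gamma_j\le\lambda t_j$ for all $j\le T$. By (12), $P_T(r)\ge1-\eta-2\kappa$, which contradicts (11). ∎

We finish by checking the conditions of Lemma 10.

For (a), suppose $d_{\mathbf z}(G')>d_{\mathbf z}(G)+1$. Appending $G'$ to a shortest admissible walk must then violate (3). Hence
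$$\pi_{\mathbf z}(G)\le e^{\epsilon}\beta^{-1}n^{-(1+\gamma)(a+b+2\ell_{\mathbf z}(G'))}.$$
By (2), applied at $G'$, the sum over all such $\mathbf z$ is at most
$$\frac{e^\epsilon}{\kappa\beta}\,n^{-(1+\gamma)(a+b)}\sum_{j\ge0}n^{-2\gamma j}=n^{-a-\gamma(a+b)+o(1)}\le\delta .$$

For (b), let $\Lambda(G)$ consist of the labelings of level zero. There are at most $1/\kappa$ of them. By (2) and Lemma 11,
$$\sum_{\mathbf z\notin\Lambda(G)}e^{-\epsilon_0d_{\mathbf z}(G)}\le\frac1\kappa\sum_{T\ge1}n^{2T-(1+\gamma)(2b+2T)}=O(n^{-2b-2\gamma})=o(\beta^2).$$
This proves Theorem 4. ∎

## 7. Proof of Theorem 5

### 7.1 Impossibility

Let $\rho>\rho^{\rm one}$. Lemma 8 covers $\rho>\rho_0$. Otherwise we can choose $r_1$ with
$$\max\{b,\ \rho^{-1}\ln(1/\eta)\}<r_1<\min\{a+b,\ 1+2b\}.$$
Use the rule (8). Give feature $1$ to $t_1=\lceil r_1\ln n/\epsilon\rceil$ nodes, and feature $0$ to the set $Q$ of remaining nodes. For $c\in Q$, let $G_0(c)$ be the star joining $c$ to all nodes of feature $1$. Let $G_1$ be the empty graph, which is stable.

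A subgraph of $G_0(c)$ has the labels of the empty graph, except that $c$ is positive if any edge is present. Since $e^{-\lambda t_1}\le\eta$, each $G_0(c)$ is stable. Their labelings are distinct and differ from $\mathbf y(G_1)$. Lemma 7 with $T=h=1$ shows that a valid mechanism would err on $G_1$ with probability greater than $\beta$, a contradiction.

### 7.2 Achievability

Let $\rho<\rho^{\rm one}$. If $a\le1+b$, then $\rho^{\rm one}=\rho^*$ by (5), and Theorem 4 applies.

Otherwise $(1+2b)\rho<\ln(1/\eta)$. Choose $\gamma,\kappa>0$ such that
$$(1+\gamma)\rho<\rho_0,\qquad 3\kappa\le\eta^4,\qquad \theta:=\ln\frac1{\eta+2\kappa}>(1+\gamma)^2(1+2b)\rho .$$
We apply Lemma 10 with $d_{\mathbf z}=\operatorname{dist}(\cdot,\mathcal S_{\mathbf z})$. Condition (a) is automatic. To prove (b), we use only the fact that the label of a node depends on its incident edges alone.

We need one case of Finner's inequality [15]. If events $E_1,\dots,E_n$ are determined by independent variables, and each variable is used by at most two events, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/2}$.

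Fix $G$. Let $U$ be the set of nodes at which both labels have probability greater than $2\kappa$ under $\widehat G$. Each node outside $U$ has one *unlikely* label, of probability at most $2\kappa$.

Consider a labeling $\mathbf z$ with $k=d_{\mathbf z}(G)<\infty$, and a nearest graph $F\in\mathcal S_{\mathbf z}$. Let $k_i$ be the degree of node $i$ in $G\triangle F$, and put $\eta_i=\Pr[y_i(\widehat F)\ne z_i]\le\eta$. Finner's inequality gives $\frac12\le\prod_i(1-\eta_i)^{1/2}$, so $\sum_i\eta_i\le2$. In particular, at most $2/\kappa$ nodes have $\eta_i>\kappa$.

If $i\in U$ and $\eta_i\le\kappa$, the coupling gives $2\kappa<\kappa+p_sk_i$. Since $\sum_ik_i=2k$, we conclude that
$$|U|\le(2+2p_sk)/\kappa.\tag{13}$$

Let $W$ be the set of nodes outside $U$ at which $z_i$ is the unlikely label, and let $w=|W|$. If none of the $k_i$ differing pairs at $i$ is retained, then $y_i(\widehat G)=y_i(\widehat F)$. Hence
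$$e^{-\lambda k_i}\le\eta_i+2\kappa\qquad(i\in W).$$
So every $i\in W$ has $k_i\ge\theta/\lambda$, and all but at most $2/\kappa$ of them have $k_i\ge4\theta/\lambda$.

If $w\ge4/\kappa$, this gives $2k\ge(w/2)(4\theta/\lambda)$. If $w<4/\kappa$, we use $k\ge\sum_{i\in W}k_i-\binom w2$ instead. In both cases,
$$k\ge wg,\qquad\text{where } g:=\theta/\lambda-2/\kappa .$$

Put $\epsilon_1=\epsilon_0-2p_s/\kappa$. By (13),
$$e^{-\epsilon_0k}\le2^{2/\kappa-|U|}e^{-\epsilon_1k}.$$
By the choice of $\theta$, we also have $\epsilon_1g\ge(1+\gamma)(1+2b)\ln n$ for large $n$.

Let $\Lambda(G)$ consist of the labelings with $w=0$ and $k\le g$. If this set is nonempty, (13) bounds its size by $2^{|U|}=O(1)$. At most $2^{|U|}n^w$ labelings have a given value of $w$. Therefore
$$\sum_{\mathbf z\notin\Lambda(G)}e^{-\epsilon_0d_{\mathbf z}(G)}\le2^{2/\kappa}\Big(e^{-\epsilon_1g}+\sum_{w\ge1}(ne^{-\epsilon_1g})^w\Big)=O(n^{-2b-\gamma})=o(\beta^2).$$
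This is condition (b), and Theorem 5 follows. ∎

## 8. Proof of Corollary 6

Part (i) and the exact values in (ii) follow from (5) and the definition of $\rho^{\rm one}$. It remains to prove the two bounds on $\rho^*$ for $b=0$.

**Upper bound.** We use Lundberg's martingale argument from ruin theory. Put $\theta=(\ln4)/a$ and $r=\theta/(1-e^{-2\theta})>1/2$. If $\Pi$ is the Poisson counting process, then $\exp(\theta(t-2\Pi(rt)))$ is a nonnegative martingale of mean one.

If $\Gamma_j>r(a+2(j-1))$ for some $j$, this martingale reaches $e^{\theta a}=4$. By the maximal inequality, that has probability at most $1/4$. Also $\Pr[\Gamma_T\le2rT]\to1$. Hence $\liminf_TP_T(r)\ge3/4$, and Lemma 9 gives $\rho^*\le r$.

**Lower bound.** We have $\Pr[\Gamma_j\le j]=\Pr[\Pi(j)\ge j]\le0.74$. For $j\le2$ this is a direct calculation. For $j\ge3$ the probability is at most $\frac12+(2\pi j)^{-1/2}$, because $j$ is a median of $\Pi(j)$. The density of $\Gamma_j$ is at most $j^{-1/2}$, so
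$$\Pr[\Gamma_j\le j+x\sqrt j]\le0.74+x\qquad(x\ge0).\tag{14}$$
Take $c=10^{-6}$, $r=\frac12+c/a$ and $J=\lceil a^2/c\rceil$. Given $T$, put $j=\min\{T,J\}$. We have $s_{j,T}\le2j$ if $T\le J$, and $s_{j,T}\le a+2j$ otherwise. In both cases $r\,s_{j,T}\le j+4\sqrt{cj}$. By (14), $P_T(r)<3/4$ for every $T$, and so $\rho^*\ge r$. ∎

*Remark 3.* The stages in Lemma 7 are needed to reach the threshold. With a single application of group privacy, the construction of Section 5.3 would require $\Pr[\Gamma_T\le\rho\min\{a,2T\}]>3/4$ when $b=0$ and $\eta=1/4$. By (14) and $\min\{a,2T\}\le\sqrt{2aT}$, this holds only for $\rho\ge\frac12+\Omega(a^{-1/2})$. The true threshold is $\frac12+\Theta(a^{-1})$.

## 9. Conclusion

We determined the largest subsampling rate at which stability guarantees exact private release, for fixed $\epsilon$ and inverse-polynomial $\delta$. At success probability $1-3\delta$, the ceiling used in [5] can be raised by an asymptotic factor of $16\ln3\approx17.6$, and no further. At constant confidence, one-layer GCNs can tolerate a higher rate than general labeling rules, while five layers already give the worst case. The lower bounds hold regardless of running time. The matching mechanisms use exhaustive search over graphs, and we do not know whether the thresholds can be attained in polynomial time.
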